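# A FIXED-POINT OBSTRUCTION TO WARPED BASES REGRESSION IN SEVERAL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chagny showed that a regression function $f=h\circ G$, with $h$ smooth and $G$ the distribution function of a real design, can be estimated at the same rate whether or not $G$ is known. We study how far this extends to dimension $d\ge2$, where $G$ must be replaced by some map $T_g$ sending the design density $g$ to the uniform law on the cube. The noise is Gaussian, and there are $n$ labelled and $N\ge n$ unlabelled observations.

For every choice of $T_g$ that is continuous in $g$, we deduce from Brouwer's theorem that the minimax quadratic risk is at least of order $N^{-2/d}$. This holds in every relative sup-norm neighbourhood of every density, with $h$ a known sine or cosine. For periodic $\alpha$-Hölder $h$ and continuous densities with values in $[1/B,B]$, dyadic warps attain the resulting bound $n^{-2\alpha/(2\alpha+d)}+N^{-2/d}$. They do so up to a constant if $B<3$, and up to a factor $N^{o(1)}$ in the second term otherwise.

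The obstruction is topological: on the same classes, a discontinuous choice of invertible maps keeps the known-design rate for all $\alpha$ and $d$. However, no choice, continuous or not, can be estimated from $N$ design points, uniformly over such a neighbourhood, faster than $N^{-2/d}$, or $\ln(N)/N$ if $d=2$.

**Keywords:** Fixed point. Minimax lower bound. Nonparametric regression. Transport map. Warped bases.

**AMS Subject Classification:** 62G08, 62C20.

## 1. Introduction

**1.1. Statistical framework.** Let $\lambda$ be the Lebesgue measure on $Q=[0,1]^d$, with $d\ge2$. We observe

$$Y_i=f(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$

and an auxiliary sample $X_{-1},\dots,X_{-N}$, where $N\ge n\ge2$. All design points are independent, with unknown density $g$ on $Q$. The errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the design, and $\sigma>0$ is known. We write $\|\cdot\|$ and $\|\cdot\|_g$ for the norms of $L^2(\lambda)$ and $L^2(g\lambda)$.

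A *warping rule* $T$ assigns to each density $g$ of some class a Borel map $T_g:Q\to Q$ such that $T_g(X)$ is uniform when $X$ has density $g$. Composition with $T_g$ turns an orthonormal basis of $L^2(\lambda)$ into an orthonormal family of $L^2(g\lambda)$. This family is a basis if the rule is *invertible*, meaning that each $T_g$ is one-to-one outside a null set. We estimate $f=h\circ T_g$ under smoothness assumptions on $h$.

**1.2. Motivation.** On the real line, the distribution function $G$ is a warping rule, used by Kerkyacharian and Picard (2004) [12] for wavelet thresholding. For known $G$, Chagny (2013) [4, Theorem 1] proves an oracle inequality that relies only on the uniformity of $G(X)$. For unknown $G$ and $N=n$, her Theorem 2 gives the same inequality with remainder $C\ln(n)/n$, where $C$ depends on $h$ but not on $g$. Her Corollary 2 then gives the known-design rate for every smoothness $\alpha\ge1$.

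In several dimensions there are many candidates for $T_g$, such as the transformation of Rosenblatt (1952) [14] and the optimal transport ranks of Chernozhukov *et al.* (2017) [7]. Chagny *et al.* (2019) [5] instead warp only the marginals, and then estimate a copula density. We ask whether a well-chosen rule can restore the conclusions of [4].

The closest lower bounds concern transport maps. Hütter and Rigollet (2021) [11] obtain the bound $N^{-2/d}$ for Lipschitz optimal maps. Balakrishnan (2026) [2] treats arbitrary valid maps, by reduction to the estimation of a distribution in Wasserstein distance (for which see [13]). Such a reduction uses the fact that an estimated map yields an estimate of its target. Here the target is known, and approximating $T_g$ need not give any control of its inverse. Moreover, the responses carry information about $T_g$. Ferrere *et al.* (2026) [9] also find a cost of unknown design, for one specific design-dependent representation of additive models.

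**1.3. Strategy.** An arbitrary rule can adapt to a family of hypotheses fixed in advance. The difficult densities are those that oscillate in the coordinates which the rule assigns to those very densities. We construct them as fixed points: by Brouwer's theorem for the regression problem, and by the Kakutani–Fan–Glicksberg theorem for the estimation of $T_g$. Topological arguments have been used for a different purpose in the study of replicable learning [6].

The upper bounds use the recursive splitting of Ajtai *et al.* (1984) [1]. Their matching rate appears throughout:

$$\rho_N=\ln(N)/N\quad\text{if } d=2,\qquad \rho_N=N^{-2/d}\quad\text{if } d\ge3 .$$

**1.4. Organization of the paper.** Section 2 gives lower and upper bounds for continuous rules. Section 3 shows what remains true without continuity. Section 4 contains the proofs.

## 2. Case of a continuous warping rule

**2.1. Assumptions on the designs and the models.** For a density $g_0$, $0<\eta\le1/2$ and $B>1$, set

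$$\mathcal V(g_0,\eta)=\{\text{densities } ag_0:\ a\in C^\infty(Q),\ \|a-1\|_\infty\le\eta\},$$

$$\mathcal G_B=\{\text{continuous densities } g:\ 1/B\le g\le B\}.$$

A rule is *continuous* if $\|T_{a_kg}-T_g\|_g\to0$ whenever $a_k\to1$ uniformly and the densities involved belong to its class. No regularity of $x\mapsto T_g(x)$ is required.

On $\mathcal G_B$, the Rosenblatt rule is continuous by its explicit formula, and the optimal transport rule by the stability of optimal plans [18, Chapter 5]. Every rule that can be estimated from the design, uniformly consistently on $\mathcal G_B$, is also continuous. Indeed, it is a uniform limit of continuous maps $g\mapsto\mathbb E_g[\hat T]$.

Let $S_m$ be the space of trigonometric polynomials of degree at most $m$ in each variable. Its dimension is $D_m=(2m+1)^d$, and $h_m$ denotes the orthogonal projection of $h$ on it. Finally, let

$$\mathcal H_0=\{u\mapsto\cos(2\pi u_k),\ u\mapsto\sin(2\pi u_k):\ 1\le k\le d\}\subset S_1 .$$

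**2.2. Lower bound.**

**Theorem 1.** *Let $g_0$ be any density, and let $T$ be a continuous warping rule on $\mathcal V(g_0,\eta)$. Then*

$$\max_{h\in\mathcal H_0}\ \inf_{\hat f}\ \sup_{g\in\mathcal V(g_0,\eta)}\mathbb E\big\|\hat f-h\circ T_g\big\|_g^2\ \ge\ cN^{-2/d},$$

*where $c>0$ depends only on $d$, $\eta$ and $\sigma$. The estimator may use both samples and may depend on $h$, $g_0$ and $T$.*

For $h\in S_1$ and $N=n$, an analogue of [4, Theorem 2] would bound this risk by $C\ln(n)/n$. *Such an analogue is therefore false in every dimension $d\ge3$, for every continuous rule and every estimator.* Slow convergence also occurs at fixed densities.

**Corollary 1.** *Let $T$ be continuous on $\mathcal G_B$, and let $N=n$. Fix estimators $\hat f_n$ and positive numbers $\zeta_n\to0$. For every $g$ outside a meagre subset of $(\mathcal G_B,\|\cdot\|_\infty)$, there is $h\in\mathcal H_0$ such that*

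$$\limsup_{n\to\infty}\ \zeta_n^{-1}n^{2/d}\,\mathbb E\big\|\hat f_n-h\circ T_g\big\|_g^2=\infty .$$

**2.3. Dyadic rules and upper bounds.**

*2.3.1. The rules.* Choose an enumeration $b_1(x),b_2(x),\dots$ of all the binary digits of the coordinates of $x$. Choose also directions $k_1,k_2,\dots$ in $\{1,\dots,d\}$, each occurring infinitely often. For $P=g\lambda$ and a binary word $w$ of length $\ell$, put

$$A_w=\{x:\ b_1(x)\cdots b_\ell(x)=w\},\qquad\theta_w=P(A_{w0})/P(A_w).$$

Starting from $R_\emptyset=Q$, cut $R_w$ orthogonally to the axis $k_{\ell+1}$, in proportions $\theta_w$ and $1-\theta_w$. Call the lower closed box $R_{w0}$ and the upper one $R_{w1}$. Define $T_g(x)$ as the point common to all the boxes $R_{b_1(x)\cdots b_\ell(x)}$.

The empirical map $\hat T$ is defined in the same way from the empirical measure of the auxiliary sample, with $\hat\theta_w=1/2$ when $A_w$ contains no observation. On the line, with the natural order of the digits, these two maps are $G$ and its empirical version.

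We use two sequences of directions. In both cases $b_\ell$ is the first unused digit of $x_{k_\ell}$.

- The *cyclic rule* repeats $1,2,\dots,d$.
- The *block rule* proceeds in stages. Stage $j$ makes $j$ cuts in direction $1$, then $j$ cuts in direction $2$, and so on up to direction $d$.

*2.3.2. Oracle inequality.* We assume that, for some $H>0$ and $\beta\in(0,1]$,

$$h\text{ is }\mathbb Z^d\text{-periodic},\qquad\|h\|_\infty\le1,\qquad|h(u)-h(v)|\le H|u-v|^\beta.\tag{1}$$

**Theorem 2.** *Both rules are continuous and invertible on $\mathcal G_B$. Take either the cyclic rule with $B<3$ and $r_N=\rho_N$, or the block rule with any $B$ and $r_N=N^{-2/d}e^{C\sqrt{\ln N}}$. Then*

$$\sup_{g\in\mathcal G_B}\mathbb E\|\hat T-T_g\|_g^2\le Cr_N .\tag{2}$$

*Moreover, there is an estimator $\tilde f$ such that, for all $g\in\mathcal G_B$ and all $(h,H,\beta)$ satisfying (1),*

$$\mathbb E\|\tilde f-h\circ T_g\|_g^2\le C\min_{1\le m\le n}\Big\{\|h-h_m\|^2+\frac{D_m}{n}\Big\}+CH^2r_N^\beta .\tag{3}$$

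*The constants depend only on $d$, $B$ and $\sigma$.*

For $d=2$, $B<3$, $\beta=1$ and $N=n$, the remainder is $\ln(n)/n$, as in [4]. Unlike the estimators of [4], $\tilde f$ is a penalized least-squares estimator over nets, and we make no claim about its computational cost.

*2.3.3. Rate of convergence for the risk.* For $\alpha>0$, let $\mathcal H_\alpha$ be the unit ball of the periodic Hölder space of order $\alpha$, and set

$$\mathcal R(T)=\inf_{\hat f}\ \sup_{g\in\mathcal G_B,\ h\in\mathcal H_\alpha}\mathbb E\|\hat f-h\circ T_g\|_g^2 .$$

**Corollary 2.** *Every continuous rule on $\mathcal G_B$ satisfies*

$$\mathcal R(T)\ge c\big(n^{-2\alpha/(2\alpha+d)}+N^{-2/d}\big).$$

*If $B<3$, the cyclic rule satisfies the reverse inequality with another constant. For every $B$, the block rule satisfies it with $N^{-2/d}$ replaced by $N^{-2/d}e^{C\sqrt{\ln N}}$. The constants depend only on $\alpha,d,B,\sigma$.*

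For $B<3$, this has the following consequences.

- Some continuous rule keeps the known-design rate if and only if $N$ is at least of order $n^{\alpha d/(2\alpha+d)}$.
- When $N=n$, as in [4], the condition reads $\alpha(d-2)\le d$. It always holds in the plane, and it limits the usable smoothness to $d/(d-2)$ when $d\ge3$.

For $B\ge3$ the exponents are the same. We do not know whether the factor $e^{C\sqrt{\ln N}}$ can be removed.

## 3. Case of an arbitrary warping rule

**3.1. The plug-in step.** The procedure of [4] first estimates the warp from the design alone. For this step, the lower bound needs no assumption on the rule.

**Theorem 3.** *Let $g_0$ be any density, and let $T$ be any warping rule on $\mathcal V(g_0,\eta)$. Every estimator $\hat T$ based on $N$ design points satisfies*

$$\sup_{g\in\mathcal V(g_0,\eta)}\mathbb E\|\hat T-T_g\|_g^2\ge c\rho_N ,$$

*where $c>0$ depends only on $d$ and $\eta$.*

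Thus no probability integral transform in dimension $d\ge2$ can be estimated at the parametric rate uniformly on such a neighbourhood. By (2), the order $\rho_N$ cannot be increased.

**3.2. A rule that keeps the known-design rate.** Once the responses are used, continuity becomes essential.

**Theorem 4.** *For every $B>1$ there are an invertible warping rule $T^*$ on $\mathcal G_B$ and an estimator $\tilde f$, using only the $n$ labelled pairs, such that for all $g\in\mathcal G_B$ and all $h$ satisfying (1),*

$$\mathbb E\|\tilde f-h\circ T^*_g\|_g^2\le C\min_{1\le m\le n}\Big\{\|h-h_m\|^2+\frac{D_m}n\Big\}+\frac{CH^2}{n^{2\beta}}+\frac{Ce^{C\sqrt{\ln n}}}{n},\tag{4}$$

*with $C=C(d,B,\sigma)$. In particular, $\mathcal R(T^*)$ is of order $n^{-2\alpha/(2\alpha+d)}$ for every $\alpha>0$.*

*If (4) is required only on a subset of $\mathcal G_B$ that is relatively compact in $L^2(\lambda)$, the rule can be chosen continuous.*

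For $d\ge3$, Theorem 1 therefore fails if continuity is dropped. It also fails if the neighbourhood is intersected with a Hölder ball of densities in $\mathcal G_B$. The rule $T^*$ rearranges binary digits, and is meant as a counterexample rather than a practical proposal.

## 4. Proofs of the main results

Constants $c,C$ may change from line to line. We fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\|\psi\|_\infty=1$, and denote its Lipschitz constant by $\Lambda$. In Sections 4.1–4.3, $\mu=g_0\lambda$.

**4.1. A key result.** Let $\delta(u,v)=\min_{z\in\mathbb Z^d}|u-v-z|$. For maps $U,U':Q\to\mathbb R^d$, put $\mathbf d(U,U')=\|\delta(U,U')\|_{g_0}$.

**Proposition 5.** *Let $T$ be a continuous rule on $\mathcal V(g_0,\eta)$, let $K\ge3$ be an integer, and set $\epsilon=\eta\|\psi\|^2/(72\Lambda K)$. The range of $T$ contains at least $2^{K^d/8}$ maps at mutual $\mathbf d$-distance at least $\epsilon$.*

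*Proof.* Suppose not. A maximal $\epsilon$-separated subset of the range is then finite. Approximating its elements in $L^2(\mu)$, we obtain smooth maps $U_1,\dots,U_J$ such that every $T_g$ is at distance less than $2\epsilon$ from one of them.

Put $\tau=\eta/3\le1/6$. For $\omega\in\{0,1\}^{K^d}$, indexed by $j\in\{0,\dots,K-1\}^d$, let

$$\psi_\omega(u)=\sum_j\omega_j\psi(Ku-j),\qquad r_\omega=1+\tau\psi_\omega ,$$

both extended periodically. The function $\psi_\omega$ is bounded by $1$ and is $\Lambda K$-Lipschitz for $\delta$. The same holds for $\psi_\omega-\psi_{\omega'}$.

*The fixed point.* Fix $\omega$ and write $r=r_\omega$. Let $a_i=z_i/(r\circ U_i)$, with the constant $z_i$ chosen so that $\int a_i\,d\mu=1$. Then $z_i\in[1-\tau,1+\tau]$, so $|a_i-1|\le2\tau/(1-\tau)\le\eta$. For $t$ in the simplex of $\mathbb R^J$, the density $g_t=\sum_it_ia_ig_0$ therefore belongs to $\mathcal V(g_0,\eta)$. The formula

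$$\Phi_i(t)=\frac{(2\epsilon-\mathbf d(T_{g_t},U_i))_+}{\sum_l(2\epsilon-\mathbf d(T_{g_t},U_l))_+}$$

defines a continuous map of the simplex into itself (this is Schauder's projection). By Brouwer's theorem it has a fixed point $t$. Write $a=\sum_it_ia_i$ and $T^\omega=T_{g_t}$. Then $\mathbf d(T^\omega,U_i)<2\epsilon$ whenever $t_i>0$.

*The image of $\mu$.* Let $z=\sum_it_iz_i$. Since $a_i\le3/2$,

$$\int|a\cdot(r\circ T^\omega)-z|\,d\mu\le\sum_it_i\int a_i\,|r\circ T^\omega-r\circ U_i|\,d\mu\le3\tau\Lambda K\epsilon\le\frac{\Lambda K\epsilon}2 .$$

The map $T^\omega$ sends $a\mu$ to $\lambda$, so $\int a\cdot(r\circ T^\omega)\,d\mu=1$. Hence $|z-1|\le\Lambda K\epsilon/2$. For any Borel function $\varphi$ with $|\varphi|\le1$, it follows that

$$\Big|\int\varphi r_\omega\,d\lambda-\int\varphi\circ T^\omega\,d\mu\Big|=\Big|\int(\varphi\circ T^\omega)\big(a\cdot(r\circ T^\omega)-1\big)d\mu\Big|\le\Lambda K\epsilon.\tag{5}$$

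*Separation.* The Varshamov–Gilbert lemma [17, Lemma 2.9] provides at least $2^{K^d/8}$ words at mutual Hamming distance at least $K^d/8$. For two of them, apply (5) to $\omega$ and to $\omega'$, with $\varphi=\psi_\omega-\psi_{\omega'}$:

$$3\Lambda K\epsilon=\frac{\tau\|\psi\|^2}8\le\int\varphi\,(r_\omega-r_{\omega'})\,d\lambda\le2\Lambda K\epsilon+\Lambda K\,\mathbf d(T^\omega,T^{\omega'}).$$

The corresponding maps are thus $\epsilon$-separated, contrary to our supposition. □

**4.2. Proofs of Theorem 1 and Corollary 1.**

*4.2.1. Proof of Theorem 1.* Let $\mathcal T$ be a finite family given by Proposition 5. For $h\in\mathcal H_0$, choose a maximal $\epsilon/\sqrt d$-separated subset of $\{h\circ U:U\in\mathcal T\}$ in $L^2(\mu)$, and let $M_h$ be its cardinality. We have

$$\sum_{h\in\mathcal H_0}|h(u)-h(v)|^2=4\sum_k\sin^2(\pi(u_k-v_k))\ge16\,\delta(u,v)^2 .$$

If $U,U'\in\mathcal T$ have the same nearest point in each of these $2d$ subsets, then $16\,\mathbf d(U,U')^2\le8\epsilon^2$, and so $U=U'$. Thus $\prod_hM_h\ge2^{K^d/8}$, and some $h$ satisfies $\ln M_h\ge K^d\ln(2)/(16d)$.

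Fix this $h$ and the corresponding $M_h$ densities. Compare each law of the data with the law under which the design density is $g_0$ and $f=0$. The Kullback divergence is at most

$$I=(n+N)\ln(3/2)+n/(2\sigma^2)\le CN .$$

By Fano's inequality, any test between the $M_h$ hypotheses has average error probability at least $1-(I+\ln2)/\ln M_h$. This exceeds $1/2$ for $K=\lceil C'N^{1/d}\rceil$, with $C'$ large enough.

Apply this to the test selecting the hypothesis nearest to $\hat f$ in $L^2(\mu)$. Since $\|\cdot\|_g^2\ge\|\cdot\|_{g_0}^2/2$, the maximal risk is at least $\epsilon^2/(16d)\ge cN^{-2/d}$. □

*4.2.2. Proof of Corollary 1.* We may truncate $\hat f_n$ to $[-1,1]$. Its risk is then continuous in $g$, because the target is continuous in $L^2$ and the law of the data is continuous in total variation. The sets

$$F_k=\Big\{g\in\mathcal G_B:\ \max_{h\in\mathcal H_0}\mathbb E\|\hat f_n-h\circ T_g\|_g^2\le k\zeta_nn^{-2/d}\ \text{ for all }n\ge k\Big\}$$

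are therefore closed. Every nonempty open subset of $\mathcal G_B$ contains a density $g_0$ with $1/B<g_0<B$, and hence some $\mathcal V(g_0,\eta)$. By Theorem 1, each $F_k$ has empty interior. Their union is the required meagre set. □

**4.3. Proof of Theorem 3.** Let $W$ be the quadratic Wasserstein distance, and write $U_\#P$ for the image of $P$ by $U$. We use two published results.

- A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values [10].
- If $q,q'$ are densities on $Q$ bounded by $2$, then $\int\varphi\,(q-q')\,d\lambda\le\sqrt2\,\|\nabla\varphi\|\,W(q\lambda,q'\lambda)$ for every smooth $\varphi$ [15, Section 5.5.2].

*4.3.1. Reduction to the mean of the estimator.* We may assume that $\hat T$ takes values in $Q$. It suffices to bound from below $R^2=\sup_g\mathbb E\|\hat T-T_g\|_{g_0}^2$.

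Let $\mathcal A$ be the set of measurable functions $a$ with $|a-1|\le\eta$ and $\int a\,d\mu=1$. Put $M_a(x)=\mathbb E_a[\hat T(x)]$, where the sample is drawn from $a\mu$. For smooth $a\in\mathcal A$, the bias-variance decomposition gives

$$\mathbb E_a\|\hat T-M_a\|_{g_0}^2\le R^2,\qquad W\big((M_a)_\#(a\mu),\lambda\big)\le\sqrt2R .\tag{6}$$

Both left-hand sides are continuous in $a\in L^1(\mu)$. Smooth functions are dense in $\mathcal A$: approximate $a-1$, then recentre and shrink it slightly. Hence (6) holds on all of $\mathcal A$.

*4.3.2. Construction of the prior.* Let $\psi_1,\dots,\psi_J$ be smooth, centred and orthonormal in $L^2(\lambda)$, with orthogonal gradients and $\sum_j|\psi_j|\le\eta\sqrt N$. They are chosen in Section 4.3.4. For $\omega$ uniform on $[-1,1]^J$, set

$$q_\omega=1+N^{-1/2}\sum_j\omega_j\psi_j .$$

Let $\Gamma$ be the set of laws $\gamma(dx,du)$ on $Q\times Q$ with marginals $\mu$ and $\lambda$. It is convex, and it is compact and metrizable for weak convergence. Define $K_\gamma\varphi(x)=\int\varphi(u)\,\gamma(du\,|\,x)$. This operator is a contraction from $L^2(\lambda)$ to $L^2(\mu)$, and $K_\gamma q_\omega\in\mathcal A$. Put

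$$\bar M_\gamma=\mathbb E_\omega\big[M_{K_\gamma q_\omega}\big].$$

The map $\gamma\mapsto\bar M_\gamma$ is continuous into $L^2(\mu)$. Indeed, let $\gamma_i\to\gamma$. Testing against continuous functions shows that the bounded sequence $K_{\gamma_i}q_\omega$ converges weakly to $K_\gamma q_\omega$ in $L^2(\mu)$. Testing against products shows that the $N$-th tensor powers converge weakly in $L^2(\mu^{\otimes N})$. Hence $M_{K_{\gamma_i}q_\omega}(x)\to M_{K_\gamma q_\omega}(x)$ for all $x$ and $\omega$, and bounded convergence applies.

The cost

$$\mathcal C(\gamma,\gamma')=\int|\bar M_\gamma(x)-u|^2\,\gamma'(dx,du)$$

is affine in $\gamma'$. It is also jointly continuous. To see this, note that its square root is $1$-Lipschitz in $\bar M_\gamma\in L^2(\mu)$, uniformly in $\gamma'$, and approximate $\bar M_\gamma$ by continuous maps.

The correspondence $\gamma\mapsto\arg\min_{\gamma'}\mathcal C(\gamma,\gamma')$ therefore has a fixed point $\gamma$. From now on, write

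$$\bar M=\bar M_\gamma,\qquad a_\omega=K_\gamma q_\omega,\qquad P_\omega=a_\omega\mu,\qquad F(\omega)=M_{a_\omega}.$$

Every coupling of $\bar M_\#\mu$ and $\lambda$ lifts to an element of $\Gamma$, by drawing $u$ conditionally on $\bar M(x)$. The fixed-point property thus gives

$$\int|\bar M(x)-u|^2\,d\gamma\le W^2(\bar M_\#\mu,\lambda).\tag{7}$$

*4.3.3. Main part of the proof.* Denote the sample by $Z_1,\dots,Z_N$. The score with respect to $\omega_j$ is

$$\xi_j=N^{-1/2}\sum_i\frac{K_\gamma\psi_j(Z_i)}{a_\omega(Z_i)} .$$

Its summands are centred. For $y\in\mathbb R^J$ we therefore have

$$\mathbb E_{a_\omega}\Big(\sum_jy_j\xi_j\Big)^2=\int\frac{(K_\gamma\sum_jy_j\psi_j)^2}{a_\omega}\,d\mu\le2|y|^2 .$$

By duality, $\sum_j(\mathbb E[V\xi_j])^2\le2\,\mathbb E[V^2]$ for any square-integrable $V$. Now $F$ is a polynomial in $\omega$, and $\partial_jF=\mathbb E_{a_\omega}[(\hat T-F)\xi_j]$. Applying the last inequality to each coordinate of $\hat T(x)-F(\omega)(x)$, integrating in $x$ and using (6), we obtain $\sum_j\|\partial_jF\|_{g_0}^2\le2R^2$.

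The uniform law on $[-1,1]^J$ has Poincaré constant $4/\pi^2\le1$, so

$$\mathbb E_\omega\|F(\omega)-\bar M\|_{g_0}^2\le2R^2 .$$

By (6), $W(\bar M_\#P_\omega,\lambda)\le\sqrt2\,\|F(\omega)-\bar M\|_{g_0}+\sqrt2R$. Hence

$$\mathbb E_\omega W^2(\bar M_\#P_\omega,\lambda)\le16R^2 .\tag{8}$$

Since $\mathbb E_\omega P_\omega=\mu$ and $W^2$ is convex, the right-hand side of (7) is also at most $16R^2$. The law $q_\omega(u)\gamma(dx,du)$ has marginals $P_\omega$ and $q_\omega\lambda$, and $q_\omega\le2$. Consequently $W^2(\bar M_\#P_\omega,q_\omega\lambda)\le32R^2$. With (8) and the triangle inequality, this gives

$$\mathbb E_\omega W^2(q_\omega\lambda,\lambda)\le100R^2 .$$

Now apply the second quoted result to $\varphi=\sum_j\omega_j\psi_j/\|\nabla\psi_j\|^2$. It yields $W^2(q_\omega\lambda,\lambda)\ge(2N)^{-1}\sum_j\omega_j^2\|\nabla\psi_j\|^{-2}$. As $\mathbb E\omega_j^2=1/3$, we conclude that

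$$R^2\ge\frac1{600N}\sum_j\|\nabla\psi_j\|^{-2}.\tag{9}$$

*4.3.4. Choice of the functions.* For $d=2$, take $2\cos(\pi j_1u_1)\cos(\pi j_2u_2)$ for $1\le j_1,j_2\le K$, where $K$ is the largest integer with $2K^2\le\eta\sqrt N$. The sum in (9) equals $\pi^{-2}\sum_j|j|^{-2}\ge c\ln K$.

For $d\ge3$, take the $K^d$ disjointly supported functions $K^{d/2}\psi(Ku-j)/\|\psi\|$, where $K$ is the largest integer with $K^{d/2}\le\eta\|\psi\|\sqrt N$. The sum is at least $cK^{d-2}$.

In both cases $R^2\ge c\rho_N$ for $N\ge N_0(d,\eta)$. Smaller values of $N$ follow, since the minimax risk is nonincreasing in $N$. □

**4.4. A selection lemma.** The upper bounds rely on the following lemma. Its proof uses standard complexity penalization arguments (see [3]).

**Lemma 6.** *Let $\mathcal U$ be a finite set of Borel maps $Q\to Q$. There is an estimator $\tilde f$, built from the labelled pairs, such that for any warping rule $T$, any $g\in\mathcal G_B$ and any $f=h\circ T_g$ with $h$ satisfying (1),*

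$$\mathbb E\|\tilde f-f\|_g^2\le C\Big[\min_{1\le m\le n}\Big\{\|h-h_m\|^2+\frac{D_m}n\Big\}+H^2\min_{U\in\mathcal U}\|U-T_g\|_g^{2\beta}+\frac{\ln|\mathcal U|}n\Big],$$

*where $C=C(d,B,\sigma)$.*

*Proof.* Let $V_{m,U}$ be a maximal $\sqrt{D_m/n}$-separated subset, in $L^2(\lambda)$, of

$$\{t\circ U:\ t\in S_{2m},\ \|t\|_\infty\le3^d\}.$$

For $v\in V_{m,U}$, put

$$\mathcal L(v)=\frac1{4\sigma^2}\sum_{i=1}^n\big[(Y_i-v(X_i))^2-(Y_i-f(X_i))^2\big].$$

Integrating the Gaussian errors, and using $|v-f|\le3^d+1$ and $g\ge1/B$, we find $\kappa=\kappa(d,B,\sigma)>0$ such that

$$\mathbb Ee^{-\mathcal L(v)}=\Big(\mathbb Ee^{-(v-f)^2(X_1)/(8\sigma^2)}\Big)^n\le e^{-2\kappa n\|v-f\|^2}.$$

The set $V_{m,U}$ lies in a space of dimension at most $2^dD_m$. By comparison of volumes, at most $(1+2j)^{2^dD_m}$ of its points lie within $j\sqrt{D_m/n}$ of $f$. Thus

$$\sum_{v\in V_{m,U}}e^{-\kappa n\|v-f\|^2}\le\Big(\sum_{j\ge1}(1+2j)^{2^d}e^{-\kappa(j-1)^2}\Big)^{D_m}=:e^{C_0D_m}.$$

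Set $\mathrm{pen}(m)=(C_0+1)D_m$. Let $(\hat m,\hat U,\tilde f)$ minimize $\mathcal L(v)+\mathrm{pen}(m)$ over $m\le n$, $U\in\mathcal U$ and $v\in V_{m,U}$. This minimization does not require knowing $f$. Bounding the selected term by the sum of all terms, we get

$$\mathbb E\exp\big(\kappa n\|\tilde f-f\|^2-\mathcal L(\tilde f)-\mathrm{pen}(\hat m)\big)\le|\mathcal U|\sum_me^{-D_m}\le|\mathcal U|.$$

Jensen's inequality and the definition of $\tilde f$ now give, for all $m$, $U$ and $v\in V_{m,U}$,

$$\kappa n\,\mathbb E\|\tilde f-f\|^2\le\frac n{4\sigma^2}\|v-f\|_g^2+\mathrm{pen}(m)+\ln|\mathcal U| .$$

Let $t\in S_{2m}$ be the tensor-product de la Vallée Poussin mean of $h$ [8, Chapter 9]. Its kernel has $L^1$ norm at most $3^d$. Its multipliers lie in $[0,1]$ and equal $1$ on $S_m$. Hence $\|t\|_\infty\le3^d$, and

$$\|t\circ U-f\|_g\le3^dH\|U-T_g\|_g^\beta+\|h-h_m\| .$$

Taking $v$ nearest to $t\circ U$ proves the lemma. □

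**4.5. Proof of Theorem 2.**

*4.5.1. Properties of dyadic rules.* For $g\in\mathcal G_B$, all the $\theta_w$ lie in $[1-\bar p,\bar p]$, where $\bar p=B^2/(1+B^2)$. The diameters of the boxes therefore tend to zero uniformly. Since $T_g(A_w)\subset R_w$ and $\lambda(R_w)=P(A_w)$, Riemann sums show that $T_g$ sends $P$ to $\lambda$. In particular, for almost every $x$, the point $T_g(x)$ lies on the boundary of no box. It then determines all the digits of $x$, so the rule is invertible.

The empirical boxes also shrink to a point when $x$ is not an observation, because the cells containing $x$ are eventually empty.

Fix $x$, and write $\theta_\ell=\theta_{b_1\cdots b_{\ell-1}}$. Let $p_\ell=\theta_\ell$ if $b_\ell=0$, and $p_\ell=1-\theta_\ell$ otherwise. The side that is cut at level $\ell$ has length

$$s_\ell=\prod_{j<\ell,\ k_j=k_\ell}p_j .$$

Let $\ell^+$ be the next level with direction $k_\ell$. The relative position $y_\ell\in[0,1]$ of $T_g(x)$ along that side satisfies

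$$y_\ell=b_\ell\theta_\ell+p_\ell\,y_{\ell^+}.$$

Consider a second map $T'$ with the same digits and directions, with proportions $\theta'_\ell=\theta_\ell+e_\ell$, and with positions $y'_\ell$ defined by the corresponding recursion. Subtraction gives

$$y'_\ell-y_\ell=e_\ell\,|y'_{\ell^+}-b_\ell|+p_\ell\,(y'_{\ell^+}-y_{\ell^+}).$$

Since $s_{\ell^+}=p_\ell s_\ell$ and $s_\ell\to0$, iteration yields

$$s_\ell(y'_\ell-y_\ell)=\sum_{j\ge\ell,\ k_j=k_\ell}s_je_j\,|y'_{j^+}-b_j| .\tag{10}$$

Taking the first level in each direction, we obtain

$$|T'(x)-T_g(x)|\le\sum_\ell s_\ell|e_\ell| .\tag{11}$$

In each direction, the $s_\ell$ are dominated by the successive powers of $\bar p$. Each $\theta_w$ is continuous in $g$, so (11) shows that the rule is continuous.

*4.5.2. Empirical proportions.* Now take $T'=\hat T$. Let $\nu_\ell$ be the number of observations in $A_{b_1\cdots b_{\ell-1}}$, and put $v_\ell=\min(1,2^\ell/N)^{1/2}$.

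The variable $\nu_\ell$ is binomial, with mean at least $N2^{-\ell}/B$. A binomial variable $\nu$ satisfies $\mathbb E[1/((\nu+1)(\nu+2))]\le(\mathbb E\nu)^{-2}$, so $\mathbb E(1+\nu_\ell)^{-2}\le Cv_\ell^4$. Given $\nu_\ell>0$, the error $e_\ell$ is a centred binomial proportion, so $\mathbb E[e_\ell^4\,|\,\nu_\ell]\le C(1+\nu_\ell)^{-2}$. Therefore

$$\mathbb E[e_\ell^4]\le Cv_\ell^4,\qquad\mathbb P(\nu_\ell=0)\le Cv_\ell^4 .\tag{12}$$

We will also use the fact that $\bar g_\ell=\prod_{j\le\ell}2p_j$ is the average of $g$ on $A_{b_1\cdots b_\ell}$. Under $\lambda$, it is a martingale with values in $[1/B,B]$.

*4.5.3. The block rule.* Over a run of consecutive levels, the product of the $2p_j$ is a ratio of two averages of $g$, hence at most $B^2$. If level $\ell$ belongs to stage $j$, then $j\le2\sqrt\ell$. The product defining $s_\ell$ has at least $\ell/d-j$ factors, grouped in at most $j$ runs. Hence $s_\ell\le2^{-\ell/d}e^{C\sqrt\ell}$.

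By (11), (12) and Minkowski's inequality,

$$\big(\mathbb E\|\hat T-T_g\|_g^2\big)^{1/2}\le C\sum_\ell2^{-\ell/d}e^{C\sqrt\ell}v_\ell\le CN^{-1/d}e^{C\sqrt{\ln N}} .$$

For the last step, split the sum at $L=\lfloor\log_2N\rfloor$. Use $2^{-\ell/d}v_\ell\le N^{-1/d}$ for $\ell\le L$, and $\sqrt\ell\le\sqrt L+\sqrt{\ell-L}$ for $\ell>L$.

*4.5.4. The cyclic rule.* We first show that, when $B<3$,

$$\|s_\ell\|\le C2^{-\ell/d}.\tag{13}$$

Define $\phi(t)=(3t-1)/t^2$ on $(1/3,1]$ and $\phi(t)=3-t$ on $[1,3)$. This function is positive and of class $C^1$. Differentiating on each interval shows that $\phi(t)$ and $t^2\phi(t)$ are both concave.

Fix a direction $k$, and let $Z_\ell=\prod_{j\le\ell,\,k_j=k}2p_j$. If $k_\ell\ne k$, then $Z_\ell=Z_{\ell-1}$. If $k_\ell=k$, then $Z_\ell=(Z_{\ell-1}/\bar g_{\ell-1})\,\bar g_\ell$. Using the concavity of $\phi$ in the first case and of $t^2\phi$ in the second, we see that $Z_\ell^2\phi(\bar g_\ell)$ is a supermartingale under $\lambda$. Thus $\|Z_\ell\|^2\le2/\min_{[1/B,B]}\phi$. For $k=k_\ell$ we have $s_\ell=2^{1-\lceil\ell/d\rceil}Z_{\ell-1}$, which proves (13).

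By (10), the $k$-th coordinate of $\hat T(x)-T_g(x)$ equals

$$\sum_js_je_j\mathbf 1_{\nu_j>0}|y_{j^+}-b_j|+\sum_js_je_j\mathbf 1_{\nu_j=0}|y_{j^+}-b_j|+\sum_js_je_j\big(|y'_{j^+}-b_j|-|y_{j^+}-b_j|\big),$$

where $j$ runs over the levels with direction $k$. In the first sum, the terms are martingale differences when the digits of the observations are revealed level by level, so they are orthogonal. In the third sum we use $s_j\le s_{j^+}/(1-\bar p)$ and (10), which bound its absolute value by $C\sum_{j<\ell}s_\ell|e_j||e_\ell|$.

Apply (12) and the Cauchy–Schwarz inequality for fixed $x$. Then integrate in $x$, using Minkowski's inequality and (13). This gives

$$\big(\mathbb E\|\hat T-T_g\|_g^2\big)^{1/2}\le C\Big(\sum_\ell4^{-\ell/d}v_\ell^2\Big)^{1/2}+C\sum_\ell2^{-\ell/d}v_\ell\sum_{j\le\ell}v_j .$$

The first term is at most $C\rho_N^{1/2}$. In the second, $v_\ell\sum_{j\le\ell}v_j$ is at most $C2^\ell/N$ for $\ell\le L$, and at most $C(\ell-L)$ for $\ell>L$. The second term is therefore at most $CN^{-1/d}$. This completes the proof of (2).

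For (3), apply Lemma 6 with $\mathcal U=\{\hat T\}$, conditionally on the auxiliary sample. Then use (2) and Jensen's inequality. □

**4.6. Proof of Corollary 2.** For $g=1$ and any rule, $h\mapsto h\circ T_g$ is an isometry of $L^2(\lambda)$ into itself. Distances and Kullback divergences between hypotheses are thus those of ordinary regression with uniform design. The classical lower bound $cn^{-2\alpha/(2\alpha+d)}$ follows [16, 17].

Next, $a\mathcal H_0\subset\mathcal H_\alpha$ for some $a>0$. Theorem 1, with $g_0=1$, $\eta=\min(1/2,1-1/B)$ and noise level $\sigma/a$, gives the term $cN^{-2/d}$.

For the upper bounds, Jackson's inequality gives $\|h-h_m\|\le Cm^{-\alpha}$ on $\mathcal H_\alpha$. Use (3) with $m$ of order $n^{1/(2\alpha+d)}$ and $\beta=\min(\alpha,1)$. If $\alpha<1$ or $d=2$, then $r_N^\beta\le Cn^{-2\alpha/(2\alpha+d)}$, because $N\ge n$ and $2\beta/d>2\alpha/(2\alpha+d)$. Otherwise $r_N^\beta=r_N$ is the stated second term. □

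**4.7. Proof of Theorem 4.**

*4.7.1. Construction of the rule.* Number the binary digits of $x$ once and for all as $\chi_1,\chi_2,\dots$ Under $\lambda$ they are independent and fair. For a finite set $I$ and $i\notin I$, put

$$g_I=\mathbb E_\lambda[g\,|\,\chi_j,\ j\in I],\qquad E(I,i)=\|g_{I\cup\{i\}}-g_I\|^2 .$$

The number $E(I,i)$ is the sum of the squared Walsh coefficients of $g$ indexed by the sets $I'\cup\{i\}$, $I'\subset I$. It is therefore nondecreasing in $I$, and $\sum_{i\notin I}E(I,i)\le\|g\|^2\le B$.

Define indices $i_1,i_2,\dots$ recursively, with $I_\ell=\{1,\dots,\ell\}\cup\{i_1,\dots,i_{\ell-1}\}$.

- If $\ell=j^2$ and $j$ has not been used yet, set $i_\ell=j$. Call this step *forced*.
- Otherwise, let $i_\ell$ be the smallest $i\notin I_\ell$ with $E(I_\ell,i)\le4^{-\ell^2}$. Call this step *free*.

Every index is used exactly once, and $i_\ell\le2\ell+B4^{\ell^2}$. Let $T^*_g$ be the dyadic map with digits $b_\ell=\chi_{i_\ell}$ and cyclic directions. By Section 4.5.1, $T^*$ is an invertible warping rule.

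*4.7.2. Size of its range.* Fix an integer $L\ge4$, and let $\ell_0=\lceil2\sqrt L\rceil$ and $J=\{i_1,\dots,i_L\}$. Let $J_0$ be obtained from $J$ by removing the indices chosen at free steps $\ell>\ell_0$. Then $|J_0|\le2\ell_0$.

Restore the removed indices in order. Just before $i_\ell$ is restored, the current set consists of indices chosen before step $\ell$ and of forced indices not exceeding $\sqrt L$. It is therefore contained in $I_\ell$. By orthogonality of the increments,

$$\|g_J-g_{J_0}\|^2\le\sum_{\ell>\ell_0}4^{-\ell^2}\le4^{-4L}.$$

This difference depends on only $L$ digits, so its supremum norm is at most $2^{L/2}2^{-4L}\le2^{-L}$.

Define the *code* of $g$ as the list $(i_1,\dots,i_L)$, which determines $J_0$, together with the values of $g_{J_0}$ rounded down to multiples of $2^{-L}$. The logarithm of the number of codes is at most

$$CL^3+CL4^{\ell_0}\le e^{C\sqrt L}.$$

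Suppose that $g$ and $g'$ have the same code. Then $\|g_J-g'_J\|_\infty\le3\cdot2^{-L}$, so their proportions at the first $L$ levels differ by at most $C2^{-L}$. Let $T'$ be obtained from $T^*_g$ by using the proportions of $g'$ at these levels. By (11), $|T'-T^*_g|\le C2^{-L}$. Moreover, $T'(x)$ and $T^*_{g'}(x)$ lie in the same box of level $L$. Hence

$$\|T^*_g-T^*_{g'}\|_\infty\le C\big(2^{-L}+\bar p^{\,L/d}\big).$$

Take $L=\lceil C'\ln n\rceil$, with $C'$ large enough for this bound to be at most $1/n$. Let $\mathcal U$ contain one map $T^*_g$ for each code that occurs. Lemma 6 gives (4), and the rate follows as in Section 4.6.

*4.7.3. Compact classes.* For fixed $I$, the numbers $E(I,i)$ are the squared norms of the projections of $g$ on mutually orthogonal subspaces. They therefore tend to zero as $i\to\infty$, uniformly on any relatively compact subset of $L^2(\lambda)$. On such a subset, the free indices can be chosen independently of $g$. The rule then has a fixed enumeration of digits, so it is continuous by Section 4.5.1. Only one list $(i_1,\dots,i_L)$ occurs, and the rest of Section 4.7.2 is unchanged. □
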